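# Memory Limits of Streaming Operator Inference for Polynomial Reduced Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming Operator Inference (OpInf) learns a polynomial reduced model from sequential data by recursive least squares (RLS). For degree $p$ and reduced dimension $r$, RLS stores on the order of $r^{2p}$ numbers, although the model has only on the order of $r^{p+1}$ coefficients. We determine how much of this gap can be removed in the worst case. Fix $p\ge2$, and consider an algorithm that reads $K$ reduced snapshots $P$ times and returns operators whose regularized loss is within a factor $1+\varepsilon$ of the batch optimum. We prove that it needs

$$
\Omega\!\left(P^{-2p-6}\,M\log\!\Big(1+\frac{r^{p+1}\varepsilon^{-1/P}}{M}\Big)\right)\text{ bits},\qquad M=\min\{Kr,\ r^{2p}\}.
$$

This holds when $r\ge CP^3$, $K\ge3r^p$, $\varepsilon\le(c/P)^P$, and the regularizer is diagonal with norm at most one. A version of the bound holds for arbitrarily fine samples of one smooth curve. Conversely, for $P\le r$, a randomized algorithm in exact arithmetic needs only $O(\min\{M,\ r^{p+1}(\varepsilon^{-1/P}+\log r)\})$ numbers. For quadratic models, one pass and $K\ge r^3$, the $r^4$ cost of RLS can thus be lowered to $r^3/\varepsilon$ when $1/r\lesssim\varepsilon\lesssim1/\log r$. Up to word length it can be lowered no further, and RLS is optimal when $\varepsilon\lesssim1/r$.

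**Keywords:** model reduction, operator inference, data streaming, recursive least squares, memory lower bounds

## 1. Introduction

Reduced models make repeated simulation of large dynamical systems affordable. OpInf [2] builds such models from data by projecting snapshots onto an $r$-dimensional basis and fitting a polynomial vector field by least squares (LS). Koike, Mohan, Henry de Frahan, Bessac and Qian [1] adapted both steps to data streams, using an incremental singular value decomposition (iSVD) for the basis and RLS for the operators. Their recursive learning step stores $O(d^2)$ numbers, where $d$ is the number of polynomial features.

However, $d^2$ grows like $r^4$ for quadratic models. In the channel flow example of [1], where $r=300$, the LS step takes about $2.4\times10^9$ numbers, and no saving is reported for that step. It is not evident that this cost is necessary, since each row of the data matrix has $d$ entries but is determined by only $r$ numbers. We ask how much any algorithm can gain from this structure, and how much more it gains by rereading the data. Our contributions are the following:

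1. We prove a memory lower bound in terms of dimension, degree, stream length, accuracy and number of passes, for overdetermined problems with large $r$ and small $\varepsilon$ (Theorem 1). For a fixed number of passes, the proof loses only constant factors.
2. We show that the obstruction persists for finely sampled smooth data (Theorem 2) and for snapshots of a stable linear full-order model (Proposition 1).
3. We give an exact-arithmetic algorithm that attains the bound up to word length, a polynomial in the number of passes, and at most one logarithm (Theorem 3). Its one-pass version runs alongside iSVD with storage independent of the stream length (Corollary 1).

Quadratic memory bounds are known for regression with unrestricted rows. They were proved for entrywise updates by Clarkson and Woodruff [3], for one pass over the rows by Dagan, Kur and Shamir [4], and in a statistical setting by Sharan, Sidford and Valiant [5]. They do not give $\Omega(d^2)$ for polynomial features, where Theorem 3 does better at moderate accuracy.

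The closest bound for polynomial data that we know is due to Li, Wang and Woodruff [6]. They show that representing $\|Ax\|_{2p}$ for all $x\in\mathbb R^r$ at constant accuracy takes $\Omega(r^{p+1})$ bits, and that $O(r^{2p})$ moments represent it exactly. The first exponent is attained in a stream [7]. That lower bound concerns the whole function rather than a minimizer, does not grow with the accuracy, and does not address several passes. Polynomial structure also appears in one-pass bounds for sparse classification [8] and attention [9].

Our proofs use several earlier ideas. The order of the players comes from pointer chasing [10, 11], and the use of many disjoint dense blocks comes from sketching bounds for quadratic forms [13]. Chains of matrix–vector products over a finite field were analyzed by an entropy induction in [12]. What we add is a quantitative bound for approximate Gaussian chains, and an embedding of these chains into OpInf in which each snapshot carries order $r$ independent entries. The algorithm combines known tools: resparsification [14], the sketched regression analysis of Sarlós [15], and iterative sketching [16]. A related multi-pass solver for diagonally dominant systems appears in [17].

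Section 2 defines the problem, and Section 3 states the bounds. Section 4 constructs the worst-case streams, and Section 5 concludes. The appendices contain the algorithm and the proofs.

## 2. Background

### 2.1. The Operator Inference Problem

Fix a degree $p\ge2$. Throughout, $c$, $C$ and implied constants depend only on $p$ unless stated otherwise. For $x\in\mathbb R^r$, let $\mathbf d(x)$ be the row vector of the $d=\binom{r+p}{p}$ monomials of degree at most $p$. We consider models without control inputs.

The data are $K$ pairs $(x_k,y_k)\in\mathbb R^r\times\mathbb R^r$ of reduced states and time derivatives. Let $D$ have rows $\mathbf d_k=\mathbf d(x_k)$, and let $R$ have rows $y_k^\top$. For a diagonal matrix $\Gamma\succ0$, OpInf minimizes

$$
\mathcal J(O)=\|R-DO\|_F^2+\|\Gamma^{1/2}O\|_F^2,\qquad O\in\mathbb R^{d\times r}.
$$

With $G=D^\top D+\Gamma$, the minimizer is $O_\star=G^{-1}D^\top R$, which is also the final RLS iterate. Moreover,

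$$
\mathcal J(O)-\mathcal J(O_\star)=\|G^{1/2}(O-O_\star)\|_F^2. \tag{1}
$$

We call $O$ **$\varepsilon$-accurate** if $\mathcal J(O)\le(1+\varepsilon)\mathcal J(O_\star)$.

### 2.2. Streaming Algorithms and Their Costs

A **$P$-pass algorithm with $S$ bits** reads the pairs $P$ times in the same order. It carries an $S$-bit state from each pair to the next and computes its output from the final state. It knows all parameters and its position in the stream. Computation and randomness are free. It *solves* a class of streams if, on each one, its output is $\varepsilon$-accurate with probability at least $2/3$.

Lower bounds are stated in bits. Upper bounds count real numbers in exact arithmetic, as in [1], and include workspace. Two costs govern the results:

$$
M=\min\{Kr,\ r^{2p}\},\qquad Y=r^{p+1}\varepsilon^{-1/P}.
$$

The first is the smaller of the cost of storing the data and the cost of RLS.

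## 3. Memory Requirements of Streaming Operator Inference

Section 3.1 gives the lower bounds, Section 3.2 gives the upper bounds, and Section 3.3 compares them.

### 3.1. Lower Bounds

We reduce from a communication problem with $P+1$ players and independent inputs. Player $t\le P$ holds $L$ matrices $B_t^1,\dots,B_t^L\in\mathbb R^{N\times N}$, and player $P+1$ holds vectors $u^1,\dots,u^L\in\mathbb R^N$. All entries are independent $\mathcal N(0,1/N)$ variables. In each of $P$ rounds, the players broadcast $S$ bits each, in the order $1,\dots,P+1$.

**Lemma 1 (Gaussian chains).** *Let $N\ge400P^2$ be a power of two, and let $0<\rho\le e^{-10}$. Suppose that the transcript of a deterministic protocol determines vectors $\hat v^1,\dots,\hat v^L$ with*

$$
\Pr\big[\|\hat v^g-B_1^g\cdots B_P^g\,u^g\|\le\rho\big]\ge\tfrac25,
$$

*where $g$ is uniform and independent of the inputs. Then $S\ge LN^2\ln(1/\rho)/(6000P^6)$.*

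Combining the lemma with the streams of Section 4 gives the main result.

**Theorem 1 (Memory lower bound).** *Let $0\prec\Gamma\preceq I$ be diagonal, and suppose that*

$$
r\ge CP^3,\qquad K\ge3r^p,\qquad 0<\varepsilon\le(c/P)^P.
$$

*Every $P$-pass algorithm that solves all streams of length $K$ has*

$$
S\ \ge\ c\,P^{-2p-6}\,M\ln(1+Y/M). \tag{2}
$$

*This holds even for the class of streams with $y_k=x_{k+1}-x_k$ whose entries are integers of $O(\log(2P)+\log(1+Y/M))$ bits.*

In particular, $S\ge cP^{-2p-6}\min\{Kr,\ r^{p+1}\varepsilon^{-1/P},\ r^{2p}\}$, after adjusting $c$. The next two results show that the bound does not depend on abrupt jumps in the data or on the absence of an underlying dynamical system.

**Theorem 2 (Smooth data).** *Let $J\ge C$ be an odd integer and $\delta t=1/J$. Assume the hypotheses of Theorem 1 and $K\ge Jr^p$. Then (2) holds with $M=\min\{Kr\,\delta t,\ r^{2p}\}$ for the class of streams sampled with step $\delta t$ from one $C^\infty$ curve satisfying*

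$$
\sup_t\|x^{(i)}(t)\|\le C_i\sup_t\|x(t)\|\qquad(i\ge1),
$$

*for suitable constants $C_i$ depending only on $i$. The $y_k$ may be exact derivatives or forward differences.*

**Proposition 1 (Full-order realization).** *Theorems 1 and 2 remain valid if the algorithm reads the full snapshots of one trajectory of an asymptotically stable linear system of dimension $r+2K$, and is given the basis that defines the reduced data. The relative projection error of the snapshots onto this basis can be made arbitrarily small.*

### 3.2. Upper Bounds

Algorithm 1 in Appendix A stores a weighted sample of the pairs $(x_k,y_k)$ and regenerates their features when needed. It never forms a $d\times d$ matrix.

**Theorem 3 (Memory upper bound).** *Let $\Gamma\succ0$ be diagonal, $0<\varepsilon\le1$, and $P\le r$. On every stream, Algorithm 1 returns an $\varepsilon$-accurate operator with probability at least $2/3$. In exact arithmetic, it uses $P$ passes and*

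$$
O\big(r^{p+1}(\varepsilon^{-1/P}+\log r)\big)
$$

*numbers. It also uses at most $O(Kr+r^{p+1})$ numbers.*

The reformulation paradigms of [1] read the reduced data from the $K\times r$ matrix of right singular vectors. With Baker's iSVD [18], that matrix need not be stored.

**Corollary 1 (Changing basis).** *Consider the LS problem formed at the end of the iSVD-LS paradigm of [1], with Baker's iSVD, forward differences, and full state dimension $n$. For diagonal $\Gamma\succ0$ and $0<\varepsilon\le1$, its basis and an $\varepsilon$-accurate operator can be computed together in one pass, with probability at least $2/3$. In exact arithmetic this takes $O(nr+r^{p+1}(\varepsilon^{-1}+\log r))$ numbers.*

### 3.3. Algorithm Selection

Table 1 compares the bounds for fixed $P$, under the hypotheses of Theorem 1.

**Table 1.** The three memory regimes, with constant factors omitted.

| Smallest of $Kr,\ Y,\ r^{2p}$ | Method | Numbers used | Bits required |
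|---|---|---|---|
| $Kr$ | Store all pairs | $Kr$ | $Kr\log(1+Y/(Kr))$ |
| $Y$ | Algorithm 1 | $Y+r^{p+1}\log r$ | $Y$ |
| $r^{2p}$ | RLS | $r^{2p}$ | $r^{2p}\log(1+Y/r^{2p})$ |

We draw three conclusions. First, for $K\ge r^{2p-1}$, RLS becomes optimal up to word length at $\varepsilon\asymp r^{-(p-1)P}$. For a quadratic model and one pass, this is $\varepsilon\asymp1/r$.

Second, the bounds can match in bits. Take $P=1$, $K$ polynomial in $r$, and the integer streams of Theorem 1. Then (2) is attained up to a constant in each of the following cases:

- In the first regime, it is attained by storing the data.
- In the second regime, the entries have $O(1)$ bits. It is attained by Algorithm 1 if $\varepsilon\le1/\log r$ (Appendix B.4).
- In the third regime, it is attained by accumulating $D^\top D$ and $D^\top R$ exactly, if $Y/r^{2p}\ge r^{\Omega(1)}$.

Third, many passes are needed to approach the size of the model. Let $\varepsilon=r^{-a}$ for fixed $a>0$, and let $K\ge r^{p+1}$. If $P\le b\log r/\log\log r$, then $\varepsilon^{-1/P}\ge(\log r)^{a/b}$. For small $b$, this exceeds the product of $P^{2p+6}$ and any prescribed power of $\log r$. Hence $r^{p+1}\operatorname{polylog}r$ bits require $\Omega(\log r/\log\log r)$ passes. By Theorem 3, that many passes suffice with $O(r^{p+1}\log r)$ numbers.

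## 4. Worst-Case Data Streams

We arrange some of the monomials in $P+1$ layers, with consecutive layers coupled through random matrices. A parameter $T$ controls a tradeoff: each coupling has about $r^{p+1}T$ independent entries, but relative strength only about $T^{-1/2}$. The product of all $P$ couplings therefore affects the loss at relative order $T^{-P}$. An $\varepsilon$-accurate operator must reveal that product as long as $T\lesssim\varepsilon^{-1/P}$.

### 4.1. Problem Setup

**Coordinates.** Let $s$ be the largest power of two with $(p(P+1)+1)s\le r$, so that $s\ge r/(6pP)$. Give each layer $t=0,\dots,P$ its own $p$ blocks of $s$ coordinates. Reserve one further *output block* of size $s$, with indicator vector $\mathbf e$. All remaining coordinates are zero.

Let $\mathcal C$ be the set of monomials that take one variable from each of the $p$ blocks of a single layer. An *address* is a tuple $i\in\{1,\dots,s\}^{p-1}$. For $w\in\mathbb R^s$, let $[t,i,w]\in\mathbb R^r$ have blocks $e_{i_1},\dots,e_{i_{p-1}},w$ in layer $t$ and zeros elsewhere. Its $\mathcal C$-features are $e_i\otimes w$ in layer $t$ and zero in the other layers.

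Let $T\le s^{p-1}$ be a power of two, and let $\lambda\le1$ be a power of $1/2$. Put

$$
N=Ts,\quad L=s^{p-1}/T,\quad \delta=\lambda/\sqrt T,\quad q=\lambda^{-3},\quad \omega=2^{2p-1}.
$$

Split the addresses into $L$ groups of size $T$.

**Pulses.** A *profile* is a list $(\phi_j,\zeta_j,\phi_j',\zeta_j')_{j=1}^J$ of real numbers. Define

$$
m_0=\sum_j(\phi_j'^2+\zeta_j'^2),\quad m_1=\sum_j\phi_j^p\zeta_j',\quad m_2=\sum_j\phi_j^{2p},\quad \nu=\frac{m_0m_2}{m_1^2}\ge1.
$$

We require $m_1\ne0$, $m_2\ge1$, and

$$
\sum_j\phi_j^{\,a}\zeta_j^{\,b}=0\quad\text{for all integers $a\ge1$ and odd $b\ge1$}. \tag{3}
$$

The *pulse* with shape $a\in\mathbb R^r$, supported on the layers, and label $\beta\in\mathbb R$ consists of the $J$ pairs

$$
x_j=q(\phi_ja+\zeta_j\beta\mathbf e),\qquad y_j=q(\phi_j'a+\zeta_j'\beta\mathbf e).
$$

For Theorem 1, take $J=3$ and

$$
\phi=(0,1,0),\quad \zeta=(0,0,1),\quad \phi'=(1,-1,0),\quad \zeta'=(0,1,-1).
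$$

Then $\nu=4$, and concatenated pulses satisfy $y_k=x_{k+1}-x_k$.

For Theorem 2, fix an even $C^\infty$ function $\phi\ge0$ supported in $[-1/4,1/4]$ with $\phi(0)=1$, and put $\zeta(t)=t\phi(t)$. Sample at the $J$ points $j/J$ with $|j|<J/2$, using exact derivatives or forward differences. Symmetry gives (3). As $J\to\infty$, the quantities $m_i/J$ converge to the corresponding integrals, and

$$
\int\phi^p\zeta'=\frac p{p+1}\int\phi^{p+1}>0.
$$

Thus $\nu\le C$ for all large $J$. Concatenated pulses sample one smooth curve, which satisfies the derivative bounds of Theorem 2 because $a\perp\mathbf e$.

**Sign symmetrization.** Let $a$ be supported on layers $t-1$ and $t$. There are $\omega$ ways to assign signs to their $2p$ blocks so that both layers have the same sign product $\pi$. To *emit* $(a,\beta)$ is to output, for each such assignment, the pulse whose shape is $a$ with these block signs and whose label is $\pi\beta$.

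**The stream.** A tilde on a Gaussian variable means that it is clipped to $[-\lambda^{-2},\lambda^{-2}]$ and then rounded toward zero to a multiple of $\lambda^2$. Let $h_1,\dots,h_s\in\{\pm1\}^s$ be the rows of a Hadamard matrix. The stream has $P+1$ consecutive segments. Each segment does the following, independently for every group.

- Segment $t\le P$ draws a standard Gaussian $N\times N$ matrix $\Xi_t$. Rows and columns are indexed by pairs $(i,l)$, with $i$ an address in the group and $l\le s$. For all addresses $i,j$ in the group and all $l$, it emits
$$
\big([t-1,i,h_l]+[t,j,-\lambda\tilde\Xi_t((i,l),(j,\cdot))],\ 0\big).
$$
- Segment $P+1$ draws a standard Gaussian vector $\xi\in\mathbb R^N$. For every $(i,l)$, it emits $([P,i,h_l],\ \tilde\xi_{(i,l)})$ a total of $T$ times, symmetrizing over layers $P-1$ and $P$.

There are $\omega(P+1)LNT$ pulses in all. We append zero pairs to reach length $K$. For the three-point profile, all entries are integers of magnitude at most $\lambda^{-5}$.

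### 4.2. Results & Discussion

Let $U=I_T\otimes[h_1,\dots,h_s]^\top/\sqrt s$, an orthogonal matrix. For each group, put

$$
B_t=U^\top\Xi_t/\sqrt N,\qquad u=U^\top\xi/\sqrt N.
$$

These have the distribution required by Lemma 1. Define $\tilde B_t$ and $\tilde u$ in the same way from $\tilde\Xi_t$ and $\tilde\xi$. Let $W_t$ be the block-diagonal part of $\tilde B_t^\top\tilde B_t$, with $T$ blocks of size $s$.

**Lemma 2 (Decoupling).** *For each group there are deterministic diagonal matrices $0\preceq\Lambda_t\preceq\lambda^2I$ with the following property. For $\theta=(\theta_0,\dots,\theta_P)$ with $\theta_t\in\mathbb R^N$, put*

$$
F(\theta)=\sum_{t=1}^P\Big(\|\theta_{t-1}\|^2-2\delta\,\theta_{t-1}^\top\tilde B_t\theta_t+\lambda^2\theta_t^\top W_t\theta_t\Big)+\|\theta_P-\sqrt T\tilde u\|^2+\sum_{t=0}^P\theta_t^\top\Lambda_t\theta_t.
$$

*Let $\theta^g$ be the minimizer for group $g$, and let $H_g$ be the matrix of the quadratic part. A fixed linear map sends each operator $O$ to vectors $\hat\theta^g$ such that*

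$$
\mathcal J(O)-\mathcal J(O_\star)\ \ge\ s\,\omega Nq^2\frac{m_1^2}{m_2}\sum_{g=1}^L(\hat\theta^g-\theta^g)^\top H_g(\hat\theta^g-\theta^g). \tag{4}
$$

**Lemma 3 (The minimizer contains the chain).** *There is an absolute constant $C_1$ such that, for every group,*

$$
\mathbb E\left\|\frac{\theta_0^g}{\sqrt T\,\delta^P}-B_1^g\cdots B_P^gu^g\right\|^2\le(C_1P\lambda^2)^2,\qquad \Pr\big[H_g\not\succeq\tfrac12I\big]\le C_1P\lambda^2.
$$

The hard subproblems thus have Hessians bounded below with high probability. The memory cost comes from the information in the data, and does not rely on a nearly singular LS problem.

## 5. Conclusion

For fixed degree and number of passes, and in the parameter range of Theorem 1, the worst-case memory of the OpInf learning step is $\min\{Kr,\ r^{p+1}\varepsilon^{-1/P},\ r^{2p}\}$, up to word length and at most one logarithm. RLS is therefore optimal for long streams at high accuracy, and can be improved by a polynomial factor at moderate accuracy.

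Some limitations remain. The extra logarithm matters when $\varepsilon^{-1/P}<\log r$, and we have not optimized the constants or the power of $P$. The results are asymptotic, so they do not establish a saving at $r=300$. Algorithm 1 is designed for storage rather than speed, and we have not analyzed its rounding errors. Finally, the hard streams are nonstationary, and their full-order realizations are far from normal. Statistically stationary flows may require less memory.

## Appendix A. Snapshot Sampling Algorithm

Let $C_0$ be the constant of Lemma B.2 below, and put $\mu=\min\{\varepsilon^{1/P}/70,\ 1/(3C_0\ln d)\}$.

**Algorithm 1.** For each pass $j=1,\dots,P$:

1. Empty the buffer. If $j>1$, set $Z=-\Gamma O_{j-1}$.
2. For each arriving pair $(x_k,y_k)$:
   - Store it with weight $w_k=1$. If $j>1$, add $\mathbf d_k^\top(y_k^\top-\mathbf d_kO_{j-1})$ to $Z$.
   - While more than $d/\mu$ pairs are stored, choose a stored pair $i$ minimizing $w_i\mathbf d_iG_{\rm buf}^\dagger\mathbf d_i^\top$, where $G_{\rm buf}=\sum_{l\text{ stored}}w_l\mathbf d_l^\top\mathbf d_l$. Toss a fair coin to decide whether to double $w_i$ or delete the pair.
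3. With $\tilde G=\Gamma+G_{\rm buf}$, set
$$
O_1=\tilde G^{-1}\sum_{l\text{ stored}}w_l\mathbf d_l^\top y_l^\top,\qquad O_j=O_{j-1}+\tilde G^{-1}Z\quad(j>1).
$$

Return $O_P$.

All linear systems above are consistent and positive semidefinite. In exact arithmetic, conjugate gradients solves each one with $O(d)$ workspace, regenerating the rows $\mathbf d_l$ one at a time. The total storage is $O(r\min\{K,d/\mu\}+rd)$ numbers.

## Appendix B. Proofs of the Memory Bounds

### B.1. The Gaussian Chain Bound

We use natural logarithms and standard properties of differential entropy $h$ [20]. Let $h_0=\frac N2\ln(2\pi e/N)$. For a random vector $v\in\mathbb R^N$ with $\mathbb E\|v\|^2=1$, define

$$
\Delta(v\mid\Pi)=\big(h_0-h(v\mid\Pi)\big)/N\ \ge0.
$$

We also use the fact that the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$.

**Lemma B.1 (One multiplication).** *Let $B\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries, and let $\Pi$ take finitely many values. Let $v$ be independent of $B$, both unconditionally and given $\Pi$, with $\mathbb E\|v\|^2=1$ and $\Delta:=\Delta(v\mid\Pi)<\infty$. Let $k=\kappa N$ be an integer with $2\le k\le N/4$, and put $\iota=I(B;\Pi)/(kN)$. Then*

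$$
\Delta(Bv\mid\Pi,v)\le\frac{\Delta+3\sqrt\kappa}{1-2\kappa}+\iota+\sqrt\iota.
$$

*Proof.* Given $\Pi$, draw independent copies $v_1,\dots,v_k$ of $v$, independently of $B$. The matrix $V=[v_1,\dots,v_k]$ has full rank almost surely. Gram–Schmidt gives $V=QV'$, where $Q$ has orthonormal columns and $V'$ is triangular with diagonal entries

$$
\varrho_j=\operatorname{dist}\big(v_j,\operatorname{span}(v_1,\dots,v_{j-1})\big).
$$

*Bounding the distances.* Extend this span measurably to a subspace $E$ of dimension $k$, using only $v_1,\dots,v_{j-1}$. Put $n=N-k$ and $\varrho(x)=\operatorname{dist}(x,E)$. Let $a_n\le n(2\pi e/n)^{n/2}$ be the area of the unit sphere in $\mathbb R^n$. Then

$$
f(x)=\Big(\frac k{2\pi}\Big)^{k/2}e^{-k\|\operatorname{proj}_Ex\|^2/2}\cdot\frac2{a_n}\varrho(x)^{2-n}e^{-\varrho(x)^2}
$$

is a probability density. Apply Gibbs' inequality conditionally on $(\Pi,v_1,\dots,v_{j-1})$ and average. Since $\varrho(v_j)\le\varrho_j$,

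$$
h(v\mid\Pi)\le-\mathbb E\ln f(v_j)\le\frac k2\ln\frac{2\pi e}k+\frac n2\ln\frac{2\pi e}n+1+\ln N+(n-2)\,\mathbb E\ln\varrho_j.
$$

The first two terms sum to $h_0+\frac N2\mathsf H(\kappa)$, where the binary entropy satisfies $\mathsf H(\kappa)\le2\sqrt\kappa$. Also $1+\ln N\le2\sqrt N\le2N\sqrt\kappa$ and $n-2\ge N(1-2\kappa)$. Therefore

$$
\mathbb E\ln\varrho_j\ge-\frac{\Delta+3\sqrt\kappa}{1-2\kappa}. \tag{5}
$$

*Bounding the entropy of $BQ$.* Put $y=\mathbb E\|BQ\|_F^2/k$. For fixed $Q$, the map $B\mapsto BQ$ sends the prior law of $B$ to that of $k$ independent $\mathcal N(0,I/N)$ vectors. Data processing for relative entropy, applied conditionally on $(\Pi,V)$, gives

$$
kh_0-h(BQ\mid\Pi,V)+\tfrac{kN}2(y-1)\le I(B;\Pi,V)=kN\iota.
$$

The Gaussian maximum entropy bound gives $h(BQ\mid\Pi,V)\le kh_0+\frac{kN}2\ln y$. Together these imply $y-1-\ln y\le2\iota$. Since $y-1-\ln y\ge(1-y)^2/2$ for $y\le1$, we have $1-y\le2\sqrt\iota$. Hence

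$$
h(BQ\mid\Pi,V)\ge kh_0-kN(\iota+\sqrt\iota). \tag{6}
$$

*Completing the proof.* Subadditivity and a linear change of variables give

$$
k\,h(Bv\mid\Pi,v)\ge h(BV\mid\Pi,V)=h(BQ\mid\Pi,V)+N\sum_{j=1}^k\mathbb E\ln\varrho_j.
$$

Substitute (5) and (6). ∎

**Proof of Lemma 1.** Fix a group, omit its superscript, and put $v_P=u$ and $v_{t-1}=B_tv_t$. Then $\mathbb E\|v_t\|^2=1$.

For $1\le t\le P$, let $\Pi_t$ be the transcript through the message of player $t$ in round $P+1-t$. Let $\Pi_0$ be the whole transcript, and put $\Delta_t=\Delta(v_t\mid\Pi_t)$. The last player has not spoken in $\Pi_P$, so $\Delta_P=0$.

Fixing a transcript prefix restricts the inputs to a product set, so the players' inputs remain independent given $\Pi_t$. Let $\mathcal Y$ collect the inputs of all players other than $t$. Player $t$ does not speak between $\Pi_t$ and $\Pi_{t-1}$, so $\Pi_{t-1}$ is a function of $(\Pi_t,\mathcal Y)$. Since $v_t$ is a function of $\mathcal Y$,

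$$
h(v_{t-1}\mid\Pi_{t-1})\ge h(B_tv_t\mid\Pi_t,\mathcal Y)=h(B_tv_t\mid\Pi_t,v_t). \tag{7}
$$

Choose a power $\kappa$ of $1/2$ with $1/(200P^2)<\kappa\le1/(100P^2)$. Then $\kappa N\ge2$ is an integer. Independence of the groups gives

$$
\sum_gI(B_t^g;\Pi_t)\le H(\Pi_t)\le2P^2S.
$$

The group average of $\iota$ in Lemma B.1 is therefore at most $\bar\iota=400P^4S/(LN^2)$.

Apply Lemma B.1 and (7) for $t=P,\dots,1$. Use $\iota+\sqrt\iota\le1/(4P)+2P\iota$ and $(1-2\kappa)^P\ge0.98$. The group average of $\Delta_0$ then satisfies

$$
\bar\Delta_0\le\frac{0.3+0.25+2P^2\bar\iota}{0.98}\le1+3P^2\bar\iota. \tag{8}
$$

For the reverse bound, let $\alpha$ be the success probability for one group. Condition on the indicator of success. On success, $v_0$ lies in a ball of radius $\rho$ determined by $\Pi_0$. On failure, its second moment is at most $1/(1-\alpha)$. Thus

$$
h(v_0\mid\Pi_0)\le\ln2+\alpha(h_0+N\ln\rho)+(1-\alpha)\Big(h_0+\frac N2\ln\frac1{1-\alpha}\Big),
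$$

which gives $\Delta_0\ge\alpha\ln(1/\rho)-1$. Averaging over groups and using (8),

$$
3P^2\bar\iota\ge\tfrac25\ln(1/\rho)-2\ge\tfrac15\ln(1/\rho).
$$

This is the claimed bound on $S$. ∎

### B.2. Properties of the Worst-Case Streams

**Proof of Lemma 2.** We first show that $G$ has no nonzero entries between $\mathcal C$ and its complement. Take $f\in\mathcal C$ and a monomial $f'$ of degree at most $p$. Let $b$ be the degree of $f'$ in the output block, and consider the sum of $ff'$ over one emission.

If $b$ is odd, the sum over each pulse vanishes by (3). Suppose that $b$ is even and that $f'$ does not vanish on the emission. The sign changes multiply $f$ by $\pi$ and leave the output-block factor of $f'$ unchanged. By orthogonality of characters, the sum vanishes unless they also multiply $f'$ by $\pi$.

On our group of sign assignments, the only products of distinct block signs equal to $\pi$ are the full products over either layer. Thus $f'$ has odd degree in all $p$ blocks of one layer. Since its total degree is at most $p$, it belongs to $\mathcal C$.

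Consequently, for each output-block coordinate, the $\mathcal C$-coefficients of $O_\star$ minimize the loss restricted to $\mathcal C$. Write such a coefficient vector as $q^{1-p}(m_1/m_2)\theta$, and let $\psi(a)$ be the $\mathcal C$-features of $a$. Up to a term independent of $\theta$, one emission contributes

$$
\omega q^2\frac{m_1^2}{m_2}\big(\langle\psi(a),\theta\rangle-\beta\big)^2.
$$

The groups decouple. Let $\theta_{t,i}\in\mathbb R^s$ be the coefficients in layer $t$ at address $i$. Since $\sum_lh_lh_l^\top=sI$, segment $t\le P$ gives

$$
\sum_{i,l,j}\Big(\langle h_l,\theta_{t-1,i}\rangle-\lambda\langle\tilde\Xi_t((i,l),(j,\cdot)),\theta_{t,j}\rangle\Big)^2
=N\Big(\|\theta_{t-1}\|^2-2\delta\theta_{t-1}^\top\tilde B_t\theta_t+\lambda^2\theta_t^\top W_t\theta_t\Big).
$$

The last segment gives $T\|\sqrt s\,U\theta_P-\tilde\xi\|^2=N\|\theta_P-\sqrt T\tilde u\|^2$.

After division by $\omega Nq^2m_1^2/m_2$, the regularizer consists of diagonal blocks $\Lambda_t$ of $\Gamma/(\omega Nm_2q^{2p})\preceq\lambda^2I$. This identifies $F$.

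Finally, keep only the $\mathcal C$-rows and the $s$ output-block columns in (1). Let $\hat\theta$ be the average of these columns of $O$, rescaled as above. Convexity gives (4). ∎

**Proof of Lemma 3.** A rounded standard Gaussian $\tilde\gamma$ is symmetric and satisfies $|\tilde\gamma|\le|\gamma|$. Moreover,

$$
\mathbb E(\gamma-\tilde\gamma)^2\le\lambda^4+\lambda^4\,\mathbb E\gamma^4=4\lambda^4.
$$

An $N\times N$ matrix with independent centered entries of bounded subgaussian norm has operator norm at most $C(\sqrt N+\tau)$ with probability at least $1-2e^{-\tau^2}$ [19, Theorem 4.4.5]. Hence $\mathbb E\|\tilde B_t\|^6\le C$, with an absolute constant.

We have $H_g\succeq(1-2\delta\max_t\|\tilde B_t\|)I$ and $\delta\le\lambda$. Markov's inequality for $\|\tilde B_t\|^2$ and a union bound prove the second claim.

*Solving the normal equations.* Put $\tilde B_0=0$, $E_0=I+\Lambda_0$, and

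$$
E_t=I+\Lambda_t+\lambda^2W_t-\delta^2\tilde B_t^\top E_{t-1}^{-1}\tilde B_t.
$$

Cauchy–Schwarz gives $\tilde B_t^\top\tilde B_t\preceq TW_t$. By induction, $I\preceq E_t\preceq(1+\lambda^2+\lambda^2\|\tilde B_t\|^2)I$. In particular,

$$
\|E_t^{-1}-I\|\le\lambda^2(1+\|\tilde B_t\|^2).
$$

Block elimination yields $\theta_{t-1}=\delta E_{t-1}^{-1}\tilde B_t\theta_t$ and $\theta_P=\sqrt TE_P^{-1}\tilde u$. Therefore

$$
z:=\frac{\theta_0}{\sqrt T\delta^P}=E_0^{-1}\tilde B_1E_1^{-1}\cdots\tilde B_PE_P^{-1}\tilde u.
$$

*Removing the factors $E_t^{-1}$.* Put $X_0=I$, $X_t=X_{t-1}E_{t-1}^{-1}\tilde B_t$, and $\tilde v_t=\tilde B_{t+1}\cdots\tilde B_P\tilde u$. Then

$$
z-\tilde v_0=\sum_{t=0}^PX_t(E_t^{-1}-I)\tilde v_t.
$$

The matrices $X_t$ and $E_t$ depend only on $\tilde B_1,\dots,\tilde B_t$. The vector $\tilde v_t$ is independent of these and satisfies $\mathbb E\tilde v_t\tilde v_t^\top\preceq I/N$. Also $\mathbb E\|X_t\|_F^2\le N$, because $\mathbb E\tilde B_t\tilde B_t^\top\preceq I$ and $E_{t-1}\succeq I$. For $t\ge1$, it follows that

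$$
\mathbb E\|X_t(E_t^{-1}-I)\tilde v_t\|^2\le\frac{\lambda^4}N\,\mathbb E\|X_{t-1}\|_F^2\ \mathbb E\big[\|\tilde B_t\|^2(1+\|\tilde B_t\|^2)^2\big]\le C\lambda^4.
$$

The term with $t=0$ has second moment at most $\lambda^4$.

*Removing the rounding.* Replace the $P+1$ factors of $\tilde v_0$ by their unrounded versions, one at a time. By independence, each difference has second moment at most $4\lambda^4$. The triangle inequality in $L^2$ proves the first claim. ∎

### B.3. Proofs of Theorems 1 and 2 and Proposition 1

**Proof of Theorems 1 and 2.** We treat both profiles together. In each case $\nu\le C$ and $K\ge Jr^p$. The hypothesis on $r$ ensures $s\ge\max\{400P^2,2p\}$.

*Choosing the parameters.* Choose an absolute constant $c_1\le1$ such that $4C_1^2c_1^2\le1/20$ and $C_1c_1\le1/20$. Put

$$
T_\varepsilon=\frac{c_1e^{-30}\varepsilon^{-1/P}}{80000\,\nu P},\qquad T_{\max}=\min\Big\{s^{p-1},\ \frac K{J\omega(P+1)s^p}\Big\}.
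$$

The hypothesis on $\varepsilon$ gives $T_\varepsilon\ge1$. Since $\omega(P+1)s^p\le(2/p)^pr^p\le r^p$, we also have $T_{\max}\ge1$.

Let $T$ be the largest power of two not exceeding $\min\{T_\varepsilon,T_{\max}\}$. The stream then fits within $K$ pairs. Put $\rho=e^{-10}(T/T_\varepsilon)^{1/3}$, and choose $\lambda$ with $c_1\rho/(4P)<\lambda^2\le c_1\rho/P$. These choices give

$$
\eta:=\frac{\varepsilon^{1/P}T}{\lambda^2}\le\frac{\rho^2}{20000\,\nu}. \tag{9}
$$

*Constructing a protocol.* Fix the algorithm's randomness so that it succeeds with probability at least $2/3$ on our random stream. Player $t$ runs it on segment $t$ and broadcasts its state. The $P$ passes form a protocol of the kind in Lemma 1. From its output, compute $\hat v^g=\hat\theta_0^g/(\sqrt T\delta^P)$.

*Bounding the error.* Every pulse has $\mathbb E\|a\|^2\le3s$ and $\mathbb E\|\beta\mathbf e\|^2\le s$. Hence

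$$
\mathbb E\|R\|_F^2\le3s\,q^2m_0\,\omega(P+1)LNT.
$$

Let $g$ be uniform, and write $\mathcal E_g$ for its summand in (4). By Markov's inequality and Lemma 3, each of the following fails with probability at most $1/20$:

- $\|R\|_F^2\le20\,\mathbb E\|R\|_F^2$;
- $\mathcal E_g\le(20/L)\sum_{g'}\mathcal E_{g'}$;
- $H_g\succeq I/2$;
- $z^g=\theta_0^g/(\sqrt T\delta^P)$ is within $\rho/2$ of $B_1^g\cdots B_P^gu^g$.

With probability at least $2/3-1/5>2/5$, all four hold and the algorithm succeeds. Its excess loss is then at most $\varepsilon\mathcal J(O_\star)\le\varepsilon\|R\|_F^2$. By (4), $\mathcal E_g\le2400\,\nu\varepsilon PT$, and therefore

$$
\|\hat v^g-z^g\|^2\le\frac{4800\,\nu\varepsilon P}{\delta^{2P}}=4800\,\nu P\eta^P\le4800\,\nu\eta\le\frac{\rho^2}4.
$$

Here we used (9) and the inequality $P\eta^{P-1}\le1$ for $\eta\le1/2$. Lemma 1 applies, and since $LN^2=s^{p+1}T$,

$$
S\ge\frac{s^{p+1}T\ln(1/\rho)}{6000P^6}. \tag{10}
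$$

*Completing the proof.* The function $\Phi(a,b)=a\ln(1+b/a)$ is increasing in both arguments and homogeneous of degree one.

If $T_\varepsilon\le T_{\max}$, then $T\ge T_\varepsilon/2$ and $\ln(1/\rho)\ge10$. Otherwise, $T\ge T_{\max}/2$ and $\ln(1/\rho)\ge\frac13\ln(1+T_\varepsilon/T_{\max})$. In both cases,

$$
T\ln(1/\rho)\ge\tfrac16\Phi(T_{\max},T_\varepsilon).
$$

From $s\ge r/(6pP)$ and $p+2\le2p$, we obtain

$$
s^{p+1}T_{\max}\ge cP^{-2p}\min\{Kr/J,\ r^{2p}\},\qquad s^{p+1}T_\varepsilon\ge cP^{-2p}Y.
$$

Substitution into (10) proves both lower bounds.

For $J=3$, we have $T_\varepsilon/T\le CP^{2p}(1+Y/M)$. Thus $\log(\lambda^{-5})=O(\log(2P)+\log(1+Y/M))$, which is the stated word length. ∎

**Proof of Proposition 1.** Let $t_1,\dots,t_K$ be the sample times, and put $b(t)=e^{-t}(1,t,\dots,t^{2K-1})^\top$. Then $\dot b=A_0b$ for a matrix $A_0$ whose eigenvalues all equal $-1$. Hermite interpolation gives a matrix $A_1$ with $A_1b(t_k)=x_k$ and $A_1\dot b(t_k)=y_k$ for every $k$.

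For any $\tau>0$, the curve $\mathbf X(t)=(A_1b(t),\tau b(t))$ solves

$$
\dot{\mathbf X}=\begin{bmatrix}-I&\tau^{-1}A_1(A_0+I)\\0&A_0\end{bmatrix}\mathbf X,
$$

and all eigenvalues of this system equal $-1$. Projection onto the first $r$ coordinates gives the prescribed stream.

The remaining coordinates do not depend on the stream. An algorithm reading reduced data can therefore simulate one reading full data, without additional memory. The hard streams are nonzero and finite in number, so their relative projection errors tend to zero uniformly as $\tau\to0$. ∎

### B.4. Proofs of Theorem 3 and Corollary 1

We use the following case of a theorem of Kyng, Pachocki, Peng and Sachdeva.

**Lemma B.2 ([14, Theorem 3.1]).** *There is an absolute constant $C_0$ with the following property. Let $G=\sum_ia_ia_i^\top\succ0$ be a finite sum in dimension $d\ge2$, and start with weights $w_i=1$. Repeatedly and adaptively choose an index with*

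$$
0<2w_i\,a_i^\top G^{-1}a_i\le\frac1{C_0\ln d},
$$

*and replace $w_i$ by $2w_i$ or $0$ according to a fair coin. With probability at least $1-d^{-4}$, at all times*

$$
\tfrac23G\preceq\sum_iw_ia_ia_i^\top\preceq\tfrac43G. \tag{11}
$$

**Proof of Theorem 3.** Consider one pass. As the vectors $a_i^\top$, take the rows of $D$ and of $\Gamma^{1/2}$. Give weight one to the regularizer and to unseen rows, and weight zero to deleted rows. Stop the process if (11) fails. Put $\tau_i=\mathbf d_iG^{-1}\mathbf d_i^\top>0$.

*Controlling the weights.* The scores in step 2 sum to at most $d$, so the selected score is at most $\mu$. Equivalently,

$$
w_i\mathbf d_i^\top\mathbf d_i\preceq\mu G_{\rm buf}. \tag{12}
$$

Before stopping, $G_{\rm buf}\preceq\frac43G$, and hence $2w_i\tau_i\le3\mu$. Every move is thus allowed by Lemma B.2, and the pass fails with probability at most $d^{-4}$.

Each stopped weight is a martingale with mean one, bounded by $\max\{1,3\mu/\tau_i\}$. Its variance is therefore at most $3\mu/\tau_i$. Only one weight changes per move, so products of distinct weights are martingales, and the weights are uncorrelated. For any fixed row vectors $z_i$,

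$$
\mathbb E\Big\|G^{-1/2}\sum_i(w_i-1)\mathbf d_i^\top z_i\Big\|_F^2=\sum_i\operatorname{Var}(w_i)\,\tau_i\|z_i\|^2\le3\mu\sum_i\|z_i\|^2. \tag{13}
$$

*Contracting the error.* The normal equations give

$$
O_j-O_\star=\tilde G^{-1}\sum_i(w_i-1)\mathbf d_i^\top z_i,\qquad
z_i=\begin{cases}y_i^\top-\mathbf d_iO_\star,&j=1,\\ \mathbf d_i(O_{j-1}-O_\star),&j>1.\end{cases}
$$

The sum $\sum_i\|z_i\|^2$ is at most $\mathcal J(O_\star)$ when $j=1$. When $j>1$, it is at most the previous excess loss.

Under (11), $\|G^{1/2}\tilde G^{-1}G^{1/2}\|\le3/2$. Let $\mathcal A$ be the event that no pass fails. Applying (13) conditionally on the earlier passes and using (1), we obtain

$$
\mathbb E\big[(\mathcal J(O_P)-\mathcal J(O_\star))\mathbf 1_{\mathcal A}\big]\le(7\mu)^P\mathcal J(O_\star)\le\frac\varepsilon{10}\mathcal J(O_\star).
$$

By Markov's inequality, the total failure probability is at most $1/10+Pd^{-4}<1/3$. Appendix A gives the storage bounds. ∎

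For the bit count in Section 3.3, note that the state of a one-pass run consists only of stored pairs and weights that are powers of two. If $\Gamma\preceq I$, the entry of (11) for the constant monomial bounds every weight by $2(K+1)$. The run may abort above that value. Each weight then takes $O(\log\log K)$ bits.

**Proof of Corollary 1.** Let $V_k$ be the iSVD basis after step $k$, and let $\hat X_k=\Sigma_kW_k^\top$ be the reduced coordinates given by the other two SVD factors. Pad both with zeros until the rank reaches $r$. Baker's update satisfies

$$
\hat X_k=V_k^\top\big[\,V_{k-1}\hat X_{k-1},\ \mathbf X_k\,\big],
$$

where $\mathbf X_k$ is the new full snapshot. All earlier reduced states and their differences are therefore multiplied by $Q_k=V_k^\top V_{k-1}$.

Keep only the basis, the singular values, the latest reduced state, and the buffer of Algorithm 1. At each step, multiply the stored vectors by $Q_k$ and insert the new difference pair.

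Polynomials of degree at most $p$ are closed under linear substitution. Hence $\mathbf d(Qx)=\mathbf d(x)L_Q$ for a matrix $L_Q$ depending only on $Q$. Inequality (12) is preserved under congruence by $L_Q$, so each sampling decision satisfies (12) in the final coordinates as well.

The final rows do not depend on the coins. The proof of Theorem 3 therefore applies to them with $P=1$. The basis adds $O(nr)$ numbers. ∎
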